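# Order splitting and the shape of the no-transaction region under price impact and fixed costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal transaction strategy of an investor who faces both a fixed fee and price impact, and who may place several orders at the same date. We first consider the discounted tracking of a nondegenerate Brownian target with $d$ assets. The running cost is smooth and uniformly convex, and the impact cost is superlinear, with a smooth positive definite Hessian away from the origin. For all such data, we prove that the no-transaction region is unbounded, so that no band policy is optimal, and we compute its exact density at infinity. Its volume is infinite if and only if $d\ge 3$. Along almost every ray from the target, trading and waiting alternate infinitely often. With one asset, we find the asymptotic position and width of all remote no-transaction intervals. We then consider the model of Ly Vath, Mnif and Pham with power utility and zero interest rate. We show that selling and waiting alternate an arbitrarily large number of times, close to maturity for any drift and at all dates for zero drift.

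**Keywords:** Impulse control, price impact, fixed costs, order splitting, no-transaction region.

**JEL Classification:** G11, C61.

**MSC Classification (2020):** 93E20, 49N25, 35R35, 91G10.

## 1 Introduction

The subject of this paper is the optimal strategy of an investor who pays a fixed fee for each order and whose orders move the price. These two frictions were combined by Ly Vath, Mnif and Pham (2007), and by Junca (2010) in an execution problem. Gaigi, Ly Vath, Mnif and Toumi (2015) built a quantization scheme for the first of these models in order to compute the optimal strategy. They report a buy region, a sell region and a no-transaction region. We ask whether this picture, familiar from problems without price impact, is the true one.

For a one-dimensional Brownian state with fixed and proportional costs, it is optimal to wait in an interval and to act outside it. See Constantinides and Richard (1978), Harrison, Sellke and Taylor (1983), and Dai and Yao (2011) for convex running costs. With several assets and a small fixed fee, Atkinson and Wilmott (1995) and Altarovici, Muhle-Karbe and Soner (2015) obtain an ellipsoid at leading order. The multidimensional theory of Guo and Wu (2009) and Davis, Guo and Wu (2010) assumes strictly subadditive costs, so that one order always leads into the no-transaction region. Price impact violates this assumption, because a large order is cheaper when it is split.

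It is also known that an agent who is indifferent between two actions may prefer to wait. Décamps, Mariotti and Villeneuve (2006) obtain a disconnected investment region in this way, for a choice between two projects. Benkherouf and Gilding (2021) find gaps in the ordering region of a deterministic inventory model with several suppliers. In our problem the competing actions are to trade in $m$ pieces or in $m+1$ pieces. Their payoffs depend on the unknown value function, and the number of pieces could a priori change without creating any corner in the obstacle. The difficulty is to exclude this possibility without an explicit solution.

We first treat a mean-variance version of the problem with $d$ assets, a Brownian target and an infinite horizon. Let $f$ be the running cost of the distance $z$ to the target, and let $k+c(\zeta)$ be the cost of an order $\zeta$. Under the smoothness and convexity assumptions (H1)–(H2) below, and with no smallness condition, we prove the following.

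- The no-transaction region has density $\Theta(z)/f(z)$ at infinity, in an averaged sense, for an explicit positive function $\Theta$ (Theorem 4.1). If $c(\zeta)=\frac12\zeta^\top\Lambda\zeta$ and the target has volatility $\sigma$, then
$$\Theta(z)=\sqrt{\frac k2}\;\frac{|\sigma^\top\Lambda z|^2}{(z^\top\Lambda z)^{3/2}}.$$
In particular the region is never bounded, and its volume is infinite exactly when $d\ge3$.
- Trading and waiting alternate infinitely often along almost every ray (Theorem 4.2).
- When $d=1$ and $m$ is large, exactly one no-transaction interval separates the positions traded in $m$ orders from those traded in $m+1$ orders, on each side of the target. Its width is of order $m^{-3}$, with an explicit equivalent (Theorem 5.1).

If the impact cost is quadratic and small, we also show that the transaction region has infinitely many components, all bounded (Theorem 4.3). Without impact, the no-transaction region is bounded.

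The density comes from a balance of curvature. On a large scale the value function is affine along rays, while on most of the transaction region it is strictly convex. The missing curvature must be carried by the no-transaction region. The proof rests on a rigidity lemma, whose use of a Riccati equation is in the spirit of Hopf (1948).

We then return to the original model of Ly Vath, Mnif and Pham, with its solvency constraint, for power utility and zero interest rate. We compute the value function exactly on a set of states where liquidation is optimal, and we find no-transaction states wherever the optimal number of orders changes (Theorem 6.1). Their number is unbounded near maturity, and at every date if the drift is zero. We do not prove the latter statement at a fixed date with nonzero drift.

Section 2 sets up the multi-asset problem and Section 3 describes its optimal orders. Section 4 contains the results in arbitrary dimension, and Section 5 those for one asset. Section 6 deals with the original model and can be read independently.

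## 2 Problem formulation

### 2.1 The multi-asset model

**Price impact and risk.** Suppose that holding $Y\in\mathbb R^d$ shares moves the price vector from $S$ to $S+\Lambda Y$, with $\Lambda$ symmetric positive definite. Each order is executed at the post-trade price and is charged a fee $k>0$. This is the linear form of the impact rule of Ly Vath, Mnif and Pham (2007). If $X$ denotes cash, the wealth $X+Y\cdot S+\frac12Y^\top\Lambda Y$ varies by $Y\cdot dS$ between orders, and an order of size $\zeta$ lowers it by $k+\frac12\zeta^\top\Lambda\zeta$.

Under a local mean-variance criterion, as in Gârleanu and Pedersen (2013), the investor minimizes these losses plus a quadratic running cost of the gap $Z$ between $Y$ and the frictionless position. We take the latter to be a Brownian motion with drift. Tracking problems of this kind also arise as local limits of portfolio problems with small costs; see Cai, Rosenbaum and Tankov (2017).

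**Admissible controls.** Let $W$ be a $d$-dimensional Brownian motion, $\mu\in\mathbb R^d$, $\sigma$ an invertible matrix and $a=\sigma\sigma^\top$. A control $\alpha=(\tau_i,\zeta_i)_{i\ge1}$ consists of nondecreasing stopping times $\tau_i\to\infty$, possibly infinite, and $\mathcal F_{\tau_i}$-measurable sales $\zeta_i\in\mathbb R^d$. Several orders may have the same date. The gap is
$$Z_t=z+\mu t+\sigma W_t-\sum_{\tau_i\le t}\zeta_i .$$

**Optimization problem.** Given $\rho>0$, the value function is
$$w(z)=\inf_\alpha J(z,\alpha),\qquad J(z,\alpha)=\mathbb E\Big[\int_0^\infty e^{-\rho t}f(Z_t)\,dt+\sum_ie^{-\rho\tau_i}\big(k+c(\zeta_i)\big)\Big].\tag{2.1}$$
In Sections 2 to 5 we assume:

**(H1)** $f\ge0$ is $C^\infty$, and $\kappa^{-1}I\le D^2f\le\kappa I$ for some $\kappa\ge1$.

**(H2)** $c\ge0$ is convex and $C^1$, $c(0)=0$, and $c(\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$. Away from the origin, $c$ is $C^\infty$ and $D^2c$ is positive definite.

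These assumptions cover linear impact, and also the square-root law $c(\zeta)=(\zeta^\top\Lambda\zeta)^{3/4}$. The convex conjugate $c^*$ is $C^1$, it is smooth with positive definite Hessian away from the origin, and $\nabla c^*=(\nabla c)^{-1}$. The letter $C$ denotes constants which depend only on the data.

### 2.2 The quasi-variational inequality

Set
$$\mathcal L\varphi=\tfrac12\operatorname{tr}(aD^2\varphi),\qquad \mathcal H\varphi(z)=\inf_\zeta\big[\varphi(z-\zeta)+k+c(\zeta)\big].$$
We have $w\le\mathcal Hw$. The *no-transaction region* and the *transaction region* are
$$\mathcal N=\{w<\mathcal Hw\},\qquad\mathcal T=\{w=\mathcal Hw\}.$$
In $\mathcal N$, every immediate order is strictly suboptimal.

We use the standard dynamic programming principle (Bensoussan and Lions (1984), Øksendal and Sulem (2005)). With $Z^0$ the uncontrolled gap, it reads
$$w(z)=\inf_\tau\mathbb E\Big[\int_0^\tau e^{-\rho t}f(Z^0_t)\,dt+e^{-\rho\tau}\mathcal Hw(Z^0_\tau)\Big].$$
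Thus $e^{-\rho t}w(Z^0_t)+\int_0^te^{-\rho r}f(Z^0_r)\,dr$ is a submartingale, and it is a martingale until $Z^0$ leaves $\mathcal N$.

The following regularity result does not need subadditivity. Its proof combines a one-sided Hessian bound with a differential inequality, a classical device (compare Soner and Shreve (1989)).

**Proposition 2.1** *The function $w$ is $C^1$, and $\nabla w$ is bounded and locally Lipschitz. The set $\mathcal N$ is open, $w\in C^\infty(\mathcal N)$, and*
$$\mathcal Lw\ge\rho w-\mu\cdot\nabla w-f\quad\text{a.e., with equality on }\mathcal N.\tag{2.2}$$

**Proof.** The control with no orders gives $0\le w\le C(1+|z|^2)$. If $J(\cdot,\alpha)$ is finite at one point, it is finite everywhere, and $J(z,\alpha)-\frac\kappa{2\rho}|z|^2$ is concave. Taking infima, $w$ and $\mathcal Hw$ have the same concavity property. They are therefore locally Lipschitz, and $\mathcal N$ is open. Dynamic programming gives (2.2) in the sense of distributions, and elliptic regularity gives smoothness in $\mathcal N$.

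The matrix-valued measure $\frac\kappa\rho I-D^2w$ is nonnegative. By (2.2), its trace against $a$ is at most a locally bounded function. Hence $D^2w\in L^\infty_{loc}$. Finally, for $|h|=1$,
$$w(z)\le w(z+h)+k+c(-h)\le w(z)+\nabla w(z)\cdot h+\tfrac{\kappa}{2\rho}+k+c(-h),$$
which bounds $\nabla w$. □

### 2.3 Efficient orders

Trading $z\neq0$ in $r$ equal pieces costs
$$g(r,z)=r\big(k+c(z/r)\big).$$
We allow real $r>0$. With $\zeta=z/r$,
$$\partial_rg=k-c^*(\nabla c(\zeta))\le k,\qquad\partial_r^2g=r^{-1}\zeta^\top D^2c(\zeta)\zeta>0.\tag{2.3}$$
Moreover $g\to\infty$ as $r\to0$ and as $r\to\infty$. Hence $g(\cdot,z)$ has a unique minimizer $n(z)$. We set
$$\bar g(z)=g(n(z),z),\qquad u(z)=\frac z{n(z)},\qquad\Lambda(z)=D^2c(u(z)).$$
The functions $n$ and $\bar g$ are positive, smooth and homogeneous of degree one away from the origin, so they are Lipschitz. We call $u(z)$ the *efficient order* in the direction $z$. Efficient orders form the smooth hypersurface
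$$\mathcal E=\{n=1\}=\{u:\ c^*(\nabla c(u))=k\}.$$

Differentiating $c^*(\nabla c(z/n(z)))=k$ gives $\nabla n=\Lambda u/(u^\top\Lambda u)$. Since $\nabla\bar g=\nabla c(u)$, we get
$$D^2\bar g=\frac1n\Big(\Lambda-\frac{\Lambda uu^\top\Lambda}{u^\top\Lambda u}\Big).$$
We define
$$\Theta:=\frac{\operatorname{tr}(a\Lambda)}{2n}-\mathcal L\bar g=\frac{|\sigma^\top\Lambda u|^2}{2n\,u^\top\Lambda u}.\tag{2.4}$$
This function is positive and homogeneous of degree $-1$.

## 3 Structure of the optimal transactions

Define on $\mathbb R^d$ the continuous vector field
$$\zeta(z)=\nabla c^*(\nabla w(z)).$$
We show that the investor trades through a sequence of identical orders, which always ends in a fixed bounded set.

**Proposition 3.1** *Let $z\in\mathcal T$.*

*(i) The order $\zeta(z)$ is the only minimizer in $\mathcal Hw(z)$. It lies in a fixed compact subset of $\mathbb R^d\setminus\{0\}$, and $\zeta(z-\zeta(z))=\zeta(z)$.*

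*(ii) There is a first integer $m=m(z)\ge1$ such that the landing point $\pi(z):=z-m\zeta(z)$ belongs to $\mathcal N$. The pair $(m(z),\pi(z))$ attains the minimum in*
$$w(z)=\min_{m'\in\{1,2,\dots\},\ y'\in\mathbb R^d}\big[w(y')+g(m',z-y')\big].\tag{3.1}$$

*(iii) We have $D^2w(\pi(z))+\frac1mD^2c(\zeta(z))\ge0$, and $|\pi(z)|\le R_0$ for a constant $R_0$.*

*(iv) The quantity $|m(z)-n(z-\pi(z))|$ is less than $1$, and it is at most $\frac12+o(1)$ as $|z|\to\infty$. In particular,*
$$m(z)=n(z)+O(1),\qquad\zeta(z)=u(z)+O(1/|z|).\tag{3.2}$$

**Proof.** (i) A minimizer $\zeta$ exists because $w\ge0$ and $c$ is coercive. Put $z'=z-\zeta$. The first order condition is $\nabla w(z')=\nabla c(\zeta)$. The function $w(z')+k+c(\cdot-z')-w$ is nonnegative and vanishes at $z$, so $\nabla w(z)=\nabla c(\zeta)$ as well. Thus $\zeta=\zeta(z)=\zeta(z')$. This vector is bounded because $\nabla w$ is, and $k\le w(z)-w(z')\le C|\zeta|$.

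(ii) By (i), the same order is repeated as long as the state remains in $\mathcal T$. Each order lowers $w\ge0$ by at least $k$, so $m$ is finite and $w(z)=w(\pi(z))+g(m,z-\pi(z))$. The inequality $\le$ in (3.1) follows by iterating $w\le\mathcal Hw$.

(iii) The matrix inequality is the second order condition for $y'$ in (3.1). Together with (i), it gives $\mathcal Lw(y)\ge-C$ at $y=\pi(z)$. By (2.2), $f(y)\le C(1+|y|)$. Since $f$ grows quadratically, $y$ is bounded.

(iv) Let $h=z-\pi(z)$. By (3.1), $m$ minimizes the strictly convex function $g(\cdot,h)$ over the positive integers. Hence $\delta:=|m-n(h)|<1$. As $|z|\to\infty$, (2.3) shows that $\partial_r^2g(r,h)$ is constant on $|r-n(h)|\le1$ up to a factor $1+o(1)$. Comparison with the other integer adjacent to $n(h)$ gives $\delta^2\le(1+o(1))(1-\delta)^2$, that is, $\delta\le\frac12+o(1)$. Finally, (3.2) follows from (iii) and $\zeta(z)=h/m$. □

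**Remark 3.1** It is optimal to wait in $\mathcal N$ and to place the order $\zeta(z)$ in $\mathcal T$. Indeed, by the martingale property, the expected cost of this strategy up to its $j$-th order is at most $w(z)$ for every $j$. Its order times therefore do not accumulate, and its total cost is $w(z)$.

**Lemma 3.1** *Every ball of radius one with a sufficiently remote centre meets $\mathcal T$. The function $w-\bar g$ is bounded.*

**Proof.** Suppose that the unit ball $B$ centred at $z$ lies in $\mathcal N$. Multiply the equation in (2.2) by a translate of a fixed bump function and integrate by parts once. Since $\nabla w$ is bounded, we obtain $\inf_Bf\le C(1+|z|)$, which bounds $z$.

Trading to the origin in $\lceil n(z)\rceil$ orders gives $w(z)\le w(0)+\bar g(z)+k$, by (2.3). On $\mathcal T$, (3.1) gives $w(z)\ge\bar g(z-\pi(z))\ge\bar g(z)-C$. This bound extends to $\mathbb R^d$ by the first assertion, because $w$ and $\bar g$ are Lipschitz. □

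**Lemma 3.2** *Let $z_j\in\mathcal T$ satisfy $|z_j|\to\infty$, $u(z_j)\to u$ and $\pi(z_j)\to\bar y$, and put $q=\nabla c(u)$. Then $\bar y$ minimizes $y\mapsto w(y)-q\cdot y$ on $\mathbb R^d$. Moreover $\bar y=y^*+iu$, where $i\ge0$ is an integer and $y^*\in\mathcal N$ is also a minimizer.*

**Proof.** Write $m_j$, $\zeta_j$, $y_j$ for $m(z_j)$, $\zeta(z_j)$, $\pi(z_j)$. For every $y'$, (3.1) gives
$$w(y_j)\le w(y')+m_j\Big[c\Big(\zeta_j+\frac{y_j-y'}{m_j}\Big)-c(\zeta_j)\Big].$$
In the limit, $w(\bar y)\le w(y')+q\cdot(\bar y-y')$. Hence $\bar y$ is a minimizer and $\zeta(\bar y)=u$.

If $\bar y\in\mathcal N$, take $i=0$. Otherwise take $i=m(\bar y)$ and $y^*=\pi(\bar y)$. Since $k+c(u)=q\cdot u$, we have $w(\bar y)=w(y^*)+q\cdot(\bar y-y^*)$, so $y^*$ is a minimizer. □

## 4 Asymptotic analysis of the no-transaction region

### 4.1 A rigidity property

The points $y^*$ of Lemma 3.2 belong to the set
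$$\mathcal Z=\{y\in\mathcal N:\ \zeta(y)\in\mathcal E,\ D^2w(y)\ge0\}.$$

**Lemma 4.1 (Rigidity)** *The set $\mathcal Z$ has Lebesgue measure zero.*

**Proof.** On the open set $\mathcal O=\mathcal N\cap\{\nabla w\ne0\}$, which contains $\mathcal Z$, the functions
$$\Phi=c^*(\nabla w)-k,\qquad H=D^2w,\qquad Q=D^2c^*(\nabla w)$$
and the field $\zeta$ are smooth. Moreover $\Phi=0$ on $\mathcal Z$.

The gradient of a smooth function vanishes almost everywhere on its zero set. Apply this fact successively to $\Phi$ and its derivatives. If $|\mathcal Z|>0$, we find a point $y\in\mathcal Z$ at which all derivatives of $\Phi$ vanish. We write $\equiv$ for equality up to a smooth function which vanishes to infinite order at $y$. This relation is preserved by products and differentiation.

Let $\partial=\zeta\cdot\nabla$. Direct differentiation gives
$$\nabla\Phi=H\zeta=\partial(\nabla w),\qquad D^2\Phi=\partial H+HQH.$$
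Thus $\partial(\nabla w)\equiv0$. Since $\zeta$, $Q$ and $\partial w=\zeta\cdot\nabla w$ are smooth functions of $\nabla w$, we get $\partial\zeta\equiv0$, $\partial Q\equiv0$ and $\partial^2w\equiv0$. Consequently,
$$\partial H\equiv-HQH,\qquad\partial^2H\equiv2HQHQH,\qquad\partial^2f\equiv\zeta^\top D^2f\,\zeta.$$
Now apply $\partial^2$ to the equation $\frac12\operatorname{tr}(aH)=\rho w-\mu\cdot\nabla w-f$. At $y$ we obtain
$$\operatorname{tr}(a\,HQHQH)=-\zeta^\top D^2f\,\zeta<0.$$
But $HQHQH=(HQ)H(HQ)^\top$ is nonnegative at $y$, because $H(y)\ge0$. This is a contradiction. □

Let $\mathcal T_m=\{z\in\mathcal T:m(z)=m\}$ and $\mathcal Y_m=\pi(\mathcal T_m)$. Each $\mathcal T_m$ is the intersection of a closed set and an open set, so $\mathcal T_m$ and $\mathcal Y_m$ are $\sigma$-compact.

**Proposition 4.1 (Curvature of the transaction region)** *As $m\to\infty$,*
$$\int_{\mathcal T_m}\Big|D^2w(z)-\frac1mD^2c(\zeta(z))\Big|\,dz=o(m^{d-2}).$$

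**Proof.** *Step 1. We show that $|\mathcal Y_m|\to0$.* If $y\in\mathcal Y_m$, Proposition 3.1 gives
$$|1-n(\zeta(y))|<\frac1m,\qquad D^2w(y)\ge-\frac CmI.$$
A point which belongs to infinitely many $\mathcal Y_m$ therefore belongs to $\mathcal Z$. All these sets lie in the ball of radius $R_0$, so $\limsup_m|\mathcal Y_m|\le|\mathcal Z|=0$.

*Step 2. Change of variables.* Put $F(y)=y+m\zeta(y)$ and $G(z)=z-m\zeta(z)$. The map $G$ is a bijection from $\mathcal T_m$ onto $\mathcal Y_m$, with inverse $F$, and it is locally Lipschitz near $\mathcal T_m$. The map $F$ is smooth on $\mathcal O$. By Propositions 2.1 and 3.1, $|DF|\le Cm$ on $\mathcal Y_m$.

The locally Lipschitz map $F\circ G-\mathrm{id}$ vanishes on $\mathcal T_m$. Hence $DF(G(z))\,DG(z)=I$ almost everywhere on $\mathcal T_m$, and Cramer's rule gives $|DG|\le Cm^{d-1}|\det DG|$ there. By the area formula (Federer (1969), Section 3.2),
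$$\int_{\mathcal T_m}|DG|\,dz\le Cm^{d-1}|\mathcal Y_m|.$$
Finally, differentiating $\nabla w=\nabla c(\zeta)$ gives
$$D^2w=\frac1mD^2c(\zeta)\,(I-DG)\quad\text{a.e. on }\mathcal T_m.$$
The integral in the statement is thus at most $Cm^{d-2}|\mathcal Y_m|$. □

### 4.2 Density at infinity

**Theorem 4.1 (Density)** *Assume (H1)–(H2). For every continuous function $\varphi$ with compact support in $\mathbb R^d\setminus\{0\}$,*
$$\lim_{R\to\infty}R^{1-d}\int_{\mathcal N}f(z)\,\varphi(z/R)\,dz=\int_{\mathbb R^d}\Theta(z)\varphi(z)\,dz.\tag{4.1}$$
*In particular, for large $R$,*
$$C^{-1}R^{d-3}\le\big|\mathcal N\cap\{R\le|z|\le2R\}\big|\le CR^{d-3}.\tag{4.2}$$
*The region $\mathcal N$ is unbounded, and its volume is finite if and only if $d\le2$.*

**Proof.** The measures involved are nonnegative, so by approximation it suffices to treat smooth $\varphi\ge0$. Write $\varphi_R=\varphi(\cdot/R)$ and $\Upsilon=\operatorname{tr}(a\Lambda)/(2n)$.

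By Lemma 3.1,
$$\int\varphi_R\,\mathcal L(w-\bar g)=\int(w-\bar g)\,\mathcal L\varphi_R=O(R^{d-2}).$$
Together with (2.4), this yields
$$\int_{\mathbb R^d}\varphi_R\,(\Upsilon-\mathcal Lw)=R^{d-1}\int\Theta\varphi+O(R^{d-2}).\tag{4.3}$$

On $\mathcal T\cap\operatorname{supp}\varphi_R$, (3.2) shows that $m(z)$ lies between two positive multiples of $R$, and that
$$\frac{D^2c(\zeta(z))}{m(z)}=\frac{\Lambda(z)}{n(z)}+O(R^{-2}).$$
Summing the estimate of Proposition 4.1 over these $O(R)$ values of $m$, we get
$$\int_{\mathcal T}\varphi_R\,(\Upsilon-\mathcal Lw)=o(R^{d-1}).\tag{4.4}$$

On $\mathcal N\cap\operatorname{supp}\varphi_R$, (2.2) and the linear growth of $w$ give
$$\Upsilon-\mathcal Lw=f+O(R)=f\,(1+O(1/R)).$$
Subtracting (4.4) from (4.3) proves (4.1). Since $\Theta>0$ and $f$ is comparable to $|z|^2$ at infinity, (4.2) follows. The last assertion is obtained by summing over dyadic annuli. □

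**Remark 4.1** Suppose that $f$ is a quadratic form, and let $\omega$ be the integral of $\Theta/f$ over the unit sphere. Applying (4.1) to $\varphi/f$ and summing over annuli gives
$$|\mathcal N\cap\{|z|\le R\}|\sim\omega\log R\quad(d=3),\qquad|\mathcal N\cap\{|z|\le R\}|\sim\frac{\omega R^{d-3}}{d-3}\quad(d\ge4).$$

**Remark 4.2** If $c\equiv0$, then $\mathcal N$ is bounded. In this case Proposition 2.1 still holds, $\mathcal Hw$ is constant, and $0\le\mathcal Hw-w\le k$. For $z_0\in\mathcal N$, the function $\mathcal Hw-w-k|z-z_0|^2$ has a positive maximum at a point of $\mathcal N$ within distance one of $z_0$. At that point $\mathcal Lw\ge-k\operatorname{tr}a$, so $f\le C$ by (2.2).

### 4.3 Alternation and connected components

**Theorem 4.2 (Alternation)** *Assume (H1)–(H2). For almost every $u\in\mathcal E$ with respect to surface measure, the open set $I_u=\{r>0:ru\in\mathcal N\}$ has the following properties.*

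*(i) It has finite length.*

*(ii) For each $\ell>1$, it meets $[r,r+\ell]$ for all sufficiently large $r$.*

*In particular, $I_u$ has infinitely many components, whose lengths tend to zero.*

**Proof.** By (4.2), $|z|^{1-d}$ is integrable on $\mathcal N$. Polar coordinates give (i). We prove (ii) in two steps.

*Step 1. Choice of directions.* Let $\mathcal Z_u=\{y\in\mathcal Z:\zeta(y)=u\}$. Apply the coarea formula (Federer (1969), Section 3.2) to the smooth map $y\mapsto u(\zeta(y))$ from $\mathcal O$ to $\mathcal E$. By Lemma 4.1, $\mathcal Z_u$ has zero one-dimensional Hausdorff measure for almost every $u$. For $d=1$, this is Lemma 4.1 itself.

Fix such a $u$ and put $\nu=\nabla n(u)$, so that $\nu\cdot u=1$. The set
$$\mathcal B=\{\nu\cdot y:y\in\mathcal Z_u\}+\mathbb Z$$
is Lebesgue null in $\mathbb R$.

*Step 2. Contradiction.* Suppose that $ru\in\mathcal T$ for all $r\in[r_j,r_j+\ell]$, where $r_j\to\infty$. Let $m_j=\lfloor r_j\rfloor$. We may assume that $r_j-m_j\to r_*$. For $z=ru$ on the $j$-th segment, define the continuous function
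$$\psi_j(r)=\nu\cdot\big(z-m_j\zeta(z)\big).$$
By (3.2), $m(z)-m_j$ is bounded and $\zeta(z)\to u$ uniformly. Therefore
$$\psi_j(r)=\nu\cdot\pi(z)+m(z)-m_j+o(1).\tag{4.5}$$
Since $n(z-\pi(z))=r-\nu\cdot\pi(z)+o(1)$, Proposition 3.1(iv) implies
$$|\psi_j(r)-(r-m_j)|\le\tfrac12+o(1).$$

Choose $\beta\in(r_*+\frac12,\,r_*+\ell-\frac12)\setminus\mathcal B$. For large $j$, the function $\psi_j$ takes the value $\beta$ at some point $z_j$ of the segment. Along a subsequence, $\pi(z_j)\to\bar y$, and (4.5) gives $\beta\in\nu\cdot\bar y+\mathbb Z$. By Lemma 3.2, $\bar y\in\mathcal Z_u+\mathbb Zu$. Hence $\beta\in\mathcal B$, a contradiction. □

**Theorem 4.3 (Small impact)** *Assume (H1), and let $c(\zeta)=\frac\lambda2\zeta^\top\Lambda\zeta$ with $\Lambda$ symmetric positive definite. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, every $\mathcal T_m$ is compact. The region $\mathcal T$ then has infinitely many connected components, all of them bounded.*

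**Proof.** The value function is nondecreasing in $\lambda$. For $\lambda\le1$, the gradient bound of Proposition 2.1 is uniform and $D^2c\le\Lambda$. The proof of Proposition 3.1(iii) thus gives a radius $R_0$ independent of $\lambda\le1$. Since $n(\zeta)=(\lambda\zeta^\top\Lambda\zeta/2k)^{1/2}$, we may choose $\lambda_0\le1$ so that $n\le\frac12$ on the ball of radius $2R_0$.

Let $z_j\in\mathcal T_m$ converge to $z$. Then $z\in\mathcal T$, and $m':=m(z)\ge m$ because $\mathcal N$ is open. Suppose that $m'>m$. Both $z-m\zeta(z)$ and $z-m'\zeta(z)$ have norm at most $R_0$, so $n(\zeta(z))\le\frac12$. But Proposition 3.1(iv) gives $n(\zeta(z))>1-1/m'\ge\frac12$. Hence $\mathcal T_m$ is closed.

By (3.2), the sets $\mathcal T_m$ are bounded and form a locally finite family. Every component of $\mathcal T$ thus lies in one of them. Finally, $\mathcal T$ is unbounded by Lemma 3.1. □

## 5 The case of one asset

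Let $d=1$. We describe the positive half-line; the negative one follows by reflection. Let $u>0$ be the efficient order and $q=c'(u)$.

**Theorem 5.1** *Assume (H1)–(H2). There are real numbers $y^*$, $z_*$ and an integer $m_*$ such that $\mathcal N\cap(z_*,\infty)$ is a union of disjoint open intervals $I_m$, $m\ge m_*$, with*
$$\sup_{z\in I_m}\big|z-y^*-(m+\tfrac12)u\big|=O(1/m),\qquad|I_m|\sim\frac{\sigma^2\,u\,c''(u)}{2m\,f(mu)}.$$
*Between $I_{m-1}$ and $I_m$, the optimal transaction consists of exactly $m$ equal orders. Its landing point tends to $y^*$ as $m\to\infty$.*

**Proof.** *Step 1. Convergence of the landing points.* By Lemmas 3.1 and 3.2, $w(z)-qz$ attains its minimum $w_*$ at a point $y^*\in\mathcal N$. By (2.2), the function $E(z)=w(z)-qz-w_*\ge0$ satisfies
$$\tfrac{\sigma^2}2E''+\mu E'-\rho E\ge h\quad\text{a.e.},\qquad h(z):=\rho(qz+w_*)-\mu q-f(z),\tag{5.1}$$
with equality on $\mathcal N$. Note that $h''<0$.

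Suppose that $E''(y^*)=0$. Minimality forces $E'''(y^*)=0$. Differentiating the equation twice then gives $E''''(y^*)<0$, which is impossible at a minimum. So $w''(y^*)>0$ and $h(y^*)>0$.

Let $\bar y$ be a limit point of $\pi(z)$ as $z\to+\infty$ in $\mathcal T$. By Lemma 3.2, $E(\bar y)=E'(\bar y)=0$. Evaluating (5.1) at $\pi(z)$ and using Proposition 3.1(iii), we get $h(\bar y)\ge0$. If $\bar y\neq y^*$, then $h>0$ between these two points, by concavity. By (5.1), $e^{2\mu z/\sigma^2}E'(z)$ is strictly increasing there, although it vanishes at both ends. Hence $\pi(z)\to y^*$.

*Step 2. The competing transactions.* Choose a compact interval $P\subset\mathcal N$, centred at $y^*$, on which $w''>0$. For $|z-y^*-mu|\le2u$, set
$$\phi_m(z)=\min_{y\in P}\big[w(y)+g(m,z-y)\big].$$
The first order condition is $w'(y)=c'((z-y)/m)=q+O(1/m)$. For large $m$, the minimizer is therefore interior, equal to $y^*+O(1/m)$, and smooth in $z$. Taylor's formula and the identity $k+c(u)=qu$ give, uniformly,
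$$\phi_m(z)=w_*+qz+\frac{c''(u)}{2m}(z-y^*-mu)^2+O(m^{-2}),$$
$$\phi_m'(z)=q+\frac{c''(u)}m(z-y^*-mu)+O(m^{-2}),\qquad\phi_m''(z)=O(1/m).$$
On $[y^*+mu,\,y^*+(m+1)u]$ we thus have
$$(\phi_m-\phi_{m+1})'=\frac{u\,c''(u)}m+O(m^{-2}),\tag{5.2}$$
and $\phi_m-\phi_{m+1}$ has exactly one zero there, namely $z_m=y^*+(m+\frac12)u+O(1/m)$.

Define $\phi=\phi_m$ on $[z_{m-1},z_m]$. Then $w\le\mathcal Hw\le\phi$. Conversely, let $z\in\mathcal T$ belong to $[y^*+mu,\,y^*+(m+1)u]$, with $m$ large. Step 1 and Proposition 3.1(iv) give $\pi(z)\in P$ and $m(z)\in\{m,m+1\}$. Hence $w(z)=\phi_{m(z)}(z)\ge\phi(z)$. It follows that $\mathcal N=\{w<\phi\}$ far enough to the right. It also follows that $m(z)=m$ on $\mathcal T\cap(z_{m-1},z_m)$.

*Step 3. The intervals.* The function $\phi$ has a concave corner at $z_m$, where no $C^1$ function can touch it from below. So $z_m\in\mathcal N$.

Let $(\alpha,\beta)$ be a remote component of $\mathcal N$. Its length is at most $2$ by Lemma 3.1, and $w'=\phi'$ at both ends. Therefore
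$$\int_\alpha^\beta(\phi''-w'')\,dz=\sum_{z_m\in(\alpha,\beta)}(\phi_m-\phi_{m+1})'(z_m),$$
where $\phi''$ is the pointwise derivative. By (2.2), the left side equals $(1+o(1))\,2\sigma^{-2}f(\alpha)(\beta-\alpha)$. The sum is thus nonempty. It has a bounded number of terms, each given by (5.2). So $\beta-\alpha\to0$, and the sum has exactly one term. This gives the stated position and length. □

## 6 The model of Ly Vath, Mnif and Pham

### 6.1 Setting and result

Notation in this section is independent of the preceding ones. We take a zero interest rate, as Gaigi et al. (2015) do for their scheme, and $U(x)=x^\gamma/\gamma$ with $0<\gamma<1$.

**Dynamics and solvency.** The state $z=(x,y,p)$ consists of cash, shares and price. Between orders, $dP=P(b\,dt+\sigma\,dW)$ with $\sigma>0$. Given $k,\lambda>0$, a purchase of $\zeta\in\mathbb R$ shares leads to
$$\Gamma(z,\zeta)=(x-\zeta pe^{\lambda\zeta}-k,\ y+\zeta,\ pe^{\lambda\zeta}).$$
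The liquidation value $L(z)$ is $x+ype^{-\lambda y}-k$ if $y<0$, and the maximum of this quantity and $x$ if $y\ge0$. Orders are placed at nondecreasing stopping times in $[t,T)$, and the state must satisfy $L\ge0$ throughout. We set
$$v(t,z)=\sup\mathbb E[U(L(Z_T))],\qquad\mathcal Hv(t,z)=\sup_{\zeta:\,L(\Gamma(z,\zeta))\ge0}v(t,\Gamma(z,\zeta)).$$
The no-transaction region is $\{v>\mathcal Hv\}$. We write $\hat v=U^{-1}\circ v$ for the certainty equivalent.

**Change of variables.** Put
$$s=pe^{-\lambda y},\qquad\theta(y)=\frac{e^{\lambda y}-1}\lambda,\qquad V=x+s\theta(y),\qquad D(y,y')=\int_y^{y'}(e^{\lambda y'}-e^{\lambda r})\,dr\ge0.$$
The process $S=Pe^{-\lambda Y}$ is a geometric Brownian motion which orders do not affect. Between orders, $dV=\theta(Y)\,dS$. An order from $y$ to $y'$ lowers $V$ by $k+sD(y,y')$, and $D$ increases when the interval between $y$ and $y'$ is enlarged. Since $x+ys-k=V-k-sD(y,0)$, we have $L\le V$.

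**Liquidation costs.** For $y>0$, the least cost of selling everything at once in $m$ orders is
$$K_m(y,s)=mk+s\min_{y=y_0\ge\dots\ge y_m=0}\ \sum_{j=1}^mD(y_{j-1},y_j).$$
Let $K=\min_{m\ge1}K_m$, and set
$$\xi=y\sqrt{\lambda s/2k},\qquad\xi_m=\sqrt{m(m+1)}.$$
We write $\xi'$ for the value of $\xi$ at $y'$. As $s\to\infty$, uniformly in $m$ and in bounded $\xi,\xi'$,
$$sD(y,y')=k(\xi-\xi')^2+o(1),\qquad K_m=k\Big(m+\frac{\xi^2}m\Big)+o(1).\tag{6.1}$$
In the limit, the best number of orders is $m$ when $\xi_{m-1}<\xi<\xi_m$.

**Theorem 6.1** *There is a constant $A$, depending only on $(b,\sigma,\gamma,T)$, with the following property. For every integer $M\ge2$ and every $\varepsilon>0$, there is $s_*$ such that, whenever $t<T$, $s\ge s_*$, $1\le\xi\le M$ and*
$$AkM^2\le V\le s^{3/4},\qquad|b|V\le s^{1/4},\qquad Ab^2(T-t)V\le k,\tag{6.2}$$
*we have $\mathcal Hv(t,z)=U(V-K)$. Moreover, at such states:*

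*(i) If $\xi_{m-1}+\varepsilon\le\xi\le\xi_m-\varepsilon$, then $v=\mathcal Hv=U(V-K_m)$. It is optimal to sell all shares immediately in $m$ orders.*

*(ii) If $K=K_m=K_{m+1}$, then $v>\mathcal Hv$. Every immediate order is strictly suboptimal.*

**Corollary 6.1** *Let $M\ge2$. On each of the following curves, $M$ arcs where selling is optimal alternate with $M-1$ states where waiting is strictly optimal.*

*(i) The curve $V=AkM^2$ in the $(x,y)$-plane, for any fixed $t<T$ with $A^2M^2b^2(T-t)\le1$ and any sufficiently large fixed $p$.*

*(ii) If $b=0$, the price axis, for any fixed $t<T$ and $x\ge0$ and any sufficiently small fixed $y>0$.*

**Proof.** In both cases the curve contains an arc on which $\xi$ increases from $1$ to $M$, $s\ge s_*$, and (6.2) holds. In the second case this is because $V$ is of order $\sqrt s$ there. Theorem 6.1(i), with $\varepsilon=1/3$, applies near each integer value of $\xi$. By (6.1), $K_m-K_{m+1}$ vanishes at a point with $\xi$ close to $\xi_m$, and Theorem 6.1(ii) applies at that point. □

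### 6.2 Preliminary bounds

Let $\beta=b^2/(2\sigma^2(1-\gamma))$.

**Lemma 6.1** *We have $\hat v(t,z)\le e^{\beta(T-t)}V$. There is $c_1\in(0,\frac12]$, depending only on $(b,\sigma,T)$, such that*
$$\hat v(t,z)\le V-c_1\min(k,sy^+)\quad\text{if }V\ge k\text{ and }(e^{\beta(T-t)}-1)V\le c_1k.\tag{6.3}$$

**Proof.** Let $\mathbb Q$ be the martingale measure for $S$ on $[t,T]$. Hölder's inequality gives
$$U^{-1}(\mathbb E[U(\chi)])\le e^{\beta(T-t)}\,\mathbb E^{\mathbb Q}[\chi]\qquad\text{for }\chi\ge0.\tag{6.4}$$
The gain $G=\int_t^\cdot\theta(Y)\,dS$ is a $\mathbb Q$-local martingale bounded below by $-V$. Since $L(Z_T)\le V+G_T$, the first bound follows.

If $y<0$, a fee is paid either at an order or at maturity. Hence $L(Z_T)\le V+G_T-k$, and (6.4) gives (6.3).

Let $y\ge0$ and $\Delta=s\theta(y)\ge sy$. Put $S^*=\sup_{[t,T]}S/s$, and let $C_0\ge2$ be a bound for $2\,\mathbb E[(S^*)^2]$ which is uniform in $t$.

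Suppose first that $\Delta\le k/(2C_0)$. Then $x\ge0$, $e^{\beta(T-t)}\le2$ and $(e^{\beta(T-t)}-1)x\le k/2$. By the first bound, the certainty equivalent just after the first order is at most
$$x+(2\Delta S^*-k/2)^+\le x+2\Delta^2(S^*)^2/k.$$
The same is true of $L(Z_T)$ if no order is placed. Jensen's inequality gives $\hat v\le x+C_0\Delta^2/k\le V-\Delta/2$.

Suppose now that $\Delta>k/(2C_0)$. Either a fee is paid or the shares are abandoned at $T$, so
$$L(Z_T)\le V+G_T-\min(k,\Delta S_T/s).$$
The $\mathbb Q$-expectation of the minimum is at least $c_2k$, for some $c_2\in(0,1]$ depending only on $(b,\sigma,T)$. With $c_1=c_2/2$, (6.4) gives $\hat v\le V-c_1k$. □

The next lemma rounds off the corners of $K$. It shows that this can be done without making any order look more attractive than liquidation.

**Lemma 6.2** *Fix an integer $M'\ge1$ and $\varepsilon>0$. There are $\delta\in(0,1)$ and a function $\tilde K(y,s)$, twice continuously differentiable in $s$, such that for large $s$ and $0<\xi\le M'$:*

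*(i) $\tilde K\le K$, with equality if $|\xi-\xi_m|\ge\varepsilon$ for all $m\ge1$. The functions $s\,\partial_s\tilde K$ and $s^2\partial_s^2\tilde K$ are bounded.*

*(ii) $K(y,s)\le k+sD(y,y')+\tilde K(y',s)$ if $0<\xi'\le M'$.*

*(iii) $K(y,s)\le k+sD(y,y')+c_1\min(k,s(y')^+)$ if $\xi'\le\delta$.*

**Proof.** By (6.1), $K_m-K_{m+1}=k(\xi^2/\xi_m^2-1)+o(1)$. Hence, for large $s$,
$$K=K_1-\sum_{m=1}^{M'}(K_m-K_{m+1})^+.$$
Given $\eta>0$, choose $h\in C^2(\mathbb R)$ with $r^+\le h(r)\le r^++\eta$ and $h(r)=r^+$ for $|r|\ge\eta$. Define $\tilde K$ by replacing the positive part with $h$. Each $K_m$ is affine in $s$, with $s\,\partial_sK_m$ bounded. Thus (i) holds for small $\eta$. More precisely, $0\le K-\tilde K\le M'\eta$, and $\tilde K=K$ unless $\xi$ is within $O(\eta)+o(1)$ of some $\xi_m$.

Inequality (ii) holds with $K$ in place of $\tilde K$. This follows by concatenating orders if $y'\le y$, and from the monotonicity of $K$ in $y$ otherwise. It remains to treat $\xi'$ close to some $\xi_m$.

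Let $\chi(\xi)=\min_m(m+\xi^2/m)$. The function
$$\xi'\mapsto1+(\xi-\xi')^2+\chi(\xi')-\chi(\xi)$$
is nonnegative and has a concave corner at $\xi_m$. It is therefore strictly positive there. By compactness, it is bounded below by a positive constant for $\xi\in[0,M']$ and $\xi'$ near $\xi_1,\dots,\xi_{M'}$. In view of (6.1), this proves (ii) for small $\eta$ and large $s$.

For (iii), we use $K\le k+sD(y,0)$. If $y'\le0$, then $D(y,0)\le D(y,y')$. If $y'>0$, then
$$s\big(D(y,0)-D(y,y')\big)=s\int_0^{y'}\lambda(y-r)e^{\lambda r}dr\le2\lambda syy'=4k\xi\xi'.$$
With $\delta=c_1/(4M')$, this is at most $c_1k$. It is also at most $c_1sy'$, because $y\to0$ as $s\to\infty$. □

### 6.3 Proof of Theorem 6.1

We write $s_0$ and $V_0$ for the initial values, and set $B=(2M+4)k$. For large $s_0$, (6.1) gives $K(y,s_0)\le B-2k$. By (6.2), $B/V_0\le2/A$. We choose $A\ge4096/(1-\gamma)$, and large enough that (6.2) implies
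$$(e^{\beta(T-t)}-1)\,2V_0\le c_1k.\tag{6.5}$$

*Step 1. Lower bounds.* During an optimal immediate liquidation, $L\ge V_0-2K_1(y,s_0)>0$. This liquidation is therefore admissible, and
$$v\ge\mathcal Hv\ge U(V_0-K).$$

Suppose that $K=K_m=K_{m+1}$. The affine functions $K_m(y,\cdot)$ and $K_{m+1}(y,\cdot)$ have different slopes, since their intercepts differ. Hence
$$s\mapsto U\big(x+s\theta(y)-\min(K_m,K_{m+1})(y,s)\big)$$
has a convex corner at $s_0$. Let the investor wait for a time $h$, or until $S$ leaves a small fixed neighbourhood of $s_0$, and then liquidate. Compared with $U(V_0-K)$, this gains at least $C^{-1}\sqrt h-Ch$, where $C$ depends on the state but not on $h$. So $v>U(V_0-K)$ in this case.

It now suffices to prove that
$$v\le U(V_0-\tilde K),\qquad\mathcal Hv\le U(V_0-K),\tag{6.6}$$
with $\tilde K$ as in Lemma 6.2.

*Step 2. Localization.* Fix an admissible strategy. Put $K_0=K(y,s_0)$ if it is required to start with an order at time $t$, and $K_0=\tilde K(y,s_0)$ otherwise. Let $G=\int_t^\cdot\theta(Y)\,dS$, and let $\Pi$ be the cumulative cost of the orders, so that $V=V_0+G-\Pi$.

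As long as $\Pi\le B$ and $S\in[s_0/2,2s_0]$, there have been at most $2M+4$ orders, each with $D\le2B/s_0$. By (6.1), $|\xi|$ then stays below an integer $M'$ which depends only on $M$. We use Lemma 6.2 with this $M'$. Let
$$J=\int_t^\cdot\partial_s\tilde K(Y,S)\,dS+\frac12\int_t^\cdot\partial_s^2\tilde K(Y,S)\,d\langle S\rangle$$
be the variation of $\tilde K(Y,S)$ caused by price moves. Treating simultaneous orders one at a time, we stop at the first of the following events, and call its date $\tau$:

(a) maturity is reached;

(b) one of $8|G|/V_0$, $|J|/k$ and $|\log_2(S/s_0)|$ reaches $1$;

(c) an order makes $\Pi>B$;

(d) an order leads to $\xi\le\delta$, with $\Pi\le B$.

Before stopping, $Y>0$, and Lemma 6.2(i)–(ii) gives, by induction on the orders,
$$\Pi+K(Y,S)\ge K_0+J.\tag{6.7}$$
Moreover the exposure $\Delta=\theta(Y)S$ is at least a fixed positive multiple of $\sqrt{s_0}$.

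*Step 3. The value at the stopping time.* Define the continuous process
$$\Xi=V_0-K_0+G-J+B\Big[\Big(\frac{8G}{V_0}\Big)^2+\Big(\frac Jk\Big)^2+\Big(\log_2\frac S{s_0}\Big)^2\Big].$$
We claim that the certainty equivalent at the stopped state is at most $\Xi_\tau$. Note that $K_0+J\le B-k$ up to $\tau$.

In case (a), $L=V-K_1\le V-K$, because $\Delta\ge K_1$ for large $s_0$. The claim follows from (6.7).

In case (d), the new wealth lies in $[k,2V_0]$, so (6.3) applies by (6.5). Together with Lemma 6.2(iii), it bounds the certainty equivalent by the value of $V-K$ just before the order. We conclude by (6.7) again.

In cases (b) and (c), Lemma 6.1 and (6.5) give the bound $V_0+G-\Pi+k$. This is at most $\Xi_\tau$, since the bracket in $\Xi$ is at least $1$ in case (b), and $\Pi>B$ in case (c).

The bounds of Lemma 6.1 hold conditionally at stopping times, with the same proof. Hence
$$\mathbb E[U(L(Z_T))]\le\mathbb E[U(\Xi_\tau)].\tag{6.8}$$

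*Step 4. The supermartingale property.* Up to $\tau$ we have $V_0/2\le\Xi\le2V_0$, and $dG=\Delta(b\,dt+\sigma\,dW)$. The processes $J$ and $\log S$ have bounded coefficients, uniformly in $s_0$. The derivative of $\Xi$ with respect to $G$ is $1+128BG/V_0^2$, which lies in $[\frac34,\frac54]$.

For large $s_0$, the volatility of $\Xi$ is thus at least $\sigma\Delta/2$. Its drift is at most
$$2|b|\Delta+\frac{128\sigma^2\Delta^2}{AV_0}+C,$$
where $C$ does not depend on the initial state or the strategy. By Itô's formula, the drift of $U(\Xi)$ is at most
$$U'(\Xi)\,\frac{\Delta^2}{V_0}\left[\frac{2|b|V_0}\Delta+\frac{CV_0}{\Delta^2}+\frac{128\sigma^2}A-\frac{(1-\gamma)\sigma^2}{16}\right].$$
By (6.2), the first two terms in the bracket are $O(s_0^{-1/4})$. The third is at most $(1-\gamma)\sigma^2/32$. So $U(\Xi)$, stopped at $\tau$, is a bounded supermartingale for large $s_0$. Combining this with (6.8), we obtain $\mathbb E[U(L(Z_T))]\le U(V_0-K_0)$. This proves (6.6) and the theorem. □

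**Remark 6.1** The terminal condition $\max[U\circ L,\mathcal H(U\circ L)]$, stated in Theorem 2.1 of Gaigi et al. (2015), accounts for at most two sales. At the states of Theorem 6.1(i) with $m\ge3$, the value $U(V-K_m)$ is strictly larger for all $t$ close to $T$. The operator $\mathcal H$ must therefore be iterated in that condition. Our proof does not use the viscosity characterization of $v$.
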